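# A Short Proof of the Asymptotics of Local Linear Regression on the Sphere

Claude

*Autonomous unpublished manuscript*

We give a short proof of the conditional bias, conditional variance, and asymptotic normality of the local linear estimator of Di Marzio, Panzera, and Taylor (2014), for independent observations under local smoothness and moment conditions. The regressors are made orthonormal with respect to the kernel, so that the normal equations become a small perturbation of the identity. One argument then covers scalar responses, separate smoothing of vector responses, and joint smoothing weighted by the inverse covariance. The kernels need not form a scale family. In that generality the published formulas require two further kernel conditions. Both are automatic for the Langevin kernel, and we show that neither can be dropped. For spherical responses we also account for the normalization of the estimate.

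KEY WORDS: Asymptotic normality; Joint smoothing; Local linear fit; Spherical kernels; Unimodality.

## 1. INTRODUCTION

Wind directions and the orientation of the geomagnetic field both vary with position on the globe. Estimating such dependence is a regression problem with a predictor on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$, $d\ge2$. The response may be a number, a vector, or another direction.

Di Marzio, Panzera, and Taylor (2014), henceforth DPT, developed local linear smoothing for this problem. Their central result, Theorem 3.2, gives the bias, variance, and limiting distribution for a real response. Their Theorem 5.2 carries the bias and variance over to several coordinates smoothed separately. Their Theorem 5.3 says that weighting the coordinates jointly by the inverse error covariance changes neither quantity. The proofs remove a linear constraint, expand the moment matrix and its inverse, and evaluate a sandwich product. The joint case, written out for two coordinates, also needs Schur complements and the derivatives of the inverse covariance.

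This matrix method goes back to Ruppert and Wand (1994), and Welsh and Yee (2006) studied vector responses with a real predictor. García-Portugués et al. (2016) proposed a projected local linear estimator on the sphere. Im and Jeon (2026) and Miyazaki and Im (2026) treat predictors on Riemannian manifolds in tangent coordinates. All these works generate the kernels by rescaling one fixed profile, compactly supported in the last two, so that the moments follow from a change of variable. DPT allow general unimodal kernels, and theirs is the only earlier argument we know for that class or for the joint estimator on the sphere.

Here we obtain the three results together, from two observations. First, the regressors can be written as one unconstrained vector whose moment matrix under the kernel is exactly the identity. The left side of the normal equations is then close to the identity, whatever the weight matrix. Second, unimodality bounds the error of this approximation, so no change of variable is needed. We compute no entry of an inverse matrix and no sandwich product, and we differentiate neither the design density nor the covariance. The only limit theorem quoted in the main proof is Lindeberg's.

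Several ingredients are familiar. Rescaling the regressors and subtracting the tangent plane of the regression function are standard (Fan and Gijbels 1996), and Miyazaki and Im (2026) use a rescaled design operator. The unscaled form of our regressor appears in DPT's discussion of linearity. What we add is the kernel bound of Lemma A.1 and the use of one perturbation inequality, (A.4), in place of all the matrix expansions.

The statements of DPT need two corrections. Their kernel assumptions admit examples in which the bias formula or the variance formula fails. We therefore prove expansions valid for all their kernels, and obtain the published formulas under two further conditions that hold for the usual ones. Also, their formulas for spherical responses describe the estimate before it is normalized, and normalization changes them.

Section 2 fixes the notation. Section 3 states the main theorem and examines its conditions, and Section 4 treats spherical responses. Proofs are collected in the Appendix. Dependent data are not considered.

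## 2. PRELIMINARIES

Fix $x\in\mathbb S^{d-1}$, and write a point of the sphere as $u=x\cos\theta+\xi\sin\theta$, where $\theta\in[0,\pi]$ and $\xi$ is a unit vector orthogonal to $x$. Integrals are taken with respect to surface measure. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

As in DPT, the kernel $K(u)=K_\kappa(\cos\theta)$ is a unimodal, rotationally symmetric density. Thus $K\ge0$, $\int K=1$, and $K$ is nonincreasing in $\theta$. The concentration $\kappa$ diverges with the sample size $n$. Set
$$
b_j:=\int K\theta^j,\qquad \nu_0:=\int K^2,\qquad h:=\Big(\frac{b_2}{d-1}\Big)^{1/2},\qquad v:=\frac{\nu_0}{n}.
$$
Our regressor is
$$
z=z(u):=x+\theta\xi/h\in\mathbb R^d .
$$
Let $P:=I_d-xx'$. Under the density $K$, the vector $\xi$ is independent of $\theta$, with mean zero and covariance $P/(d-1)$. Hence
$$
\int Kzz'=I_d,\qquad z'x=1,\qquad \|z\|^2=1+\theta^2/h^2. \tag{1}
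$$

Derivatives of a function $m:\mathbb S^{d-1}\to\mathbb R^q$ are those of its extension $\bar m(y):=m(y/\|y\|)$. Suppose that $\bar m$ is twice differentiable at $x$, with Jacobian $D$ and coordinate Hessians $H_1,\dots,H_q$. Since $\bar m$ is constant on rays, $Dx=0$ and $x'H_\ell x=0$. For $\theta<\pi/2$ we have $m(u)=\bar m(x+\xi\tan\theta)$, so Taylor's formula gives
$$
r(u):=m(u)-m(x)-\theta D\xi=\tfrac12\theta^2\,(\xi'H_\ell\xi)_{\ell\le q}+o(\theta^2)\qquad(u\to x). \tag{2}
$$

## 3. SPHERICAL–LINEAR REGRESSION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb S^{d-1}\times\mathbb R^q$, where $X$ has density $f$. Write
$$
m(u):=E[Y\mid X=u],\qquad \varepsilon:=Y-m(X),\qquad \Sigma(u):=\operatorname{var}[Y\mid X=u].
$$
The design is $\mathcal X:=(X_1,\dots,X_n)$, and a subscript $i$ indicates evaluation at the $i$th observation.

### 3.1 Local Linear Estimator

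Let $A(u)$ be a positive definite $q\times q$ weight matrix, and put $w_i:=K(X_i)/\{nf(x)\}$. Define
$$
\hat m(x):=\hat Bx,\qquad \hat B:=\underset{B\in\mathbb R^{q\times d}}{\arg\min}\ \sum_{i=1}^n w_i\,(Y_i-Bz_i)'A_i(Y_i-Bz_i), \tag{3}
$$
with $\hat m(x):=0$ if the minimizer is not unique. The factor $nf(x)$ has no effect on the estimate.

We have $Bz=\beta_0+\theta B_1\xi$, where $\beta_0=Bx$ and $B_1=BP/h$. The map $B\mapsto(\beta_0,B_1)$ is a bijection onto the pairs with $B_1x=0$, so (3) is exactly the constrained problem of DPT. For $q=1$ and $A\equiv1$ it gives their estimator (12). For $A\equiv I_q$ and $A=\Sigma^{-1}$ it gives their separate and joint estimators, (20) and (22), before normalization.

DPT use integrability away from $x$ tacitly, when they replace sums by integrals. We make it explicit by assuming throughout that
$$
E\big[\|A(X)\|^2(1+\|Y\|^2)\big]<\infty. \tag{4}
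$$
For bounded $A$, this follows from $E\|Y\|^2<\infty$.

**Theorem 3.1.** *Suppose that*

(i) *$f(x)>0$, $\Sigma$ is continuous at $x$, $m$ is twice differentiable at $x$, and $|f(u)-f(x)|+\|A(u)-A(x)\|=O(\theta)$ as $u\to x$;*

(ii) *$b_4=o(b_2)$;*

(iii) *$b_2\to0$;*

(iv) *$v\to0$.*

*Then (3) has a unique minimizer with probability tending to one. With $\tau:=\dfrac{b_2}{2(d-1)}(\operatorname{tr}H_\ell)_{\ell\le q}$,*
$$
E[\hat m(x)\mid\mathcal X]-m(x)=\tau+o_p(b_2)+O_p\big(b_3\sqrt{v/b_2}\big), \tag{5}
$$
$$
\operatorname{var}[\hat m(x)\mid\mathcal X]=\Sigma(x)\sum_i w_i^2+o_p(v). \tag{6}
$$
*Consider also the conditions*

(v) *$v\,b_3^2=o(b_2^3)$;*

(vi) *$\int K^2\,1\{K^2>\eta n\nu_0\}=o(\nu_0)$ for every $\eta>0$.*

*Under* (v) *and* (vi), *respectively,*
$$
E[\hat m(x)\mid\mathcal X]-m(x)=\tau+o_p(b_2), \tag{7}
$$
$$
\operatorname{var}[\hat m(x)\mid\mathcal X]=\frac{\nu_0}{nf(x)}\Sigma(x)+o_p\Big(\frac{\nu_0}{n}\Big). \tag{8}
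$$
*Finally, if* (vi) *holds and*
$$
\lim_{M\to\infty}\limsup_{u\to x}E\big[\|\varepsilon\|^21\{\|\varepsilon\|>M\}\mid X=u\big]=0, \tag{9}
$$
*then*
$$
v^{-1/2}\big\{\hat m(x)-E[\hat m(x)\mid\mathcal X]\big\}\xrightarrow{d}N\big(0,\Sigma(x)/f(x)\big). \tag{10}
$$
*When $b_2^2=O(v)$, the centering in (10) may be replaced by $m(x)+\tau$.*

The proof is in the Appendix. For $q=1$, formulas (7), (8), and (10) are the conclusions of DPT's Theorem 3.2. Their normal limit is displayed with a mean that depends on $n$, and we have moved that mean into the centering. For $A\equiv I_q$, (7) and (8) are the formulas of their Theorem 5.2. Since $A$ appears in neither formula, we also obtain the equivalence of joint and separate smoothing asserted in their Theorem 5.3. Section 4 shows that this equivalence survives normalization.

### 3.2 The Conditions

Condition (i) follows from the smoothness assumed by DPT. For the joint estimator, it suffices that the positive definite matrix $\Sigma$ be differentiable at $x$. Condition (9) holds in both of their models. In the first, $\varepsilon$ is $\Sigma(X)^{1/2}$ times an independent variable of unit variance, and in the second it is bounded.

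Conditions (iii) and (iv) are theirs. Their condition (ii) reads $(1-c_j)/(1-c_1)\to j$ for each $j\ge1$, where $c_j:=\int K\cos^j\theta$, and it is equivalent to ours. Indeed, $1-\cos\theta\asymp\theta^2$ on $[0,\pi]$, so
$$
1-c_1\asymp b_2,\qquad 2(1-c_1)-(1-c_2)=\int K(1-\cos\theta)^2\asymp b_4,
$$
while $j(1-c_1)-(1-c_j)=O(b_4)$ for every $j$.

Conditions (v) and (vi) follow from (iv) whenever $b_3=O(b_2^{3/2})$ and $\sup K=O(\nu_0)$. This covers every kernel proportional to $L\{\kappa(1-\cos\theta)\}$ with $L$ bounded, nonincreasing, and exponentially decaying. For such kernels the substitution $\theta=s/\sqrt\kappa$ gives $b_j\asymp\kappa^{-j/2}$ and $\sup K\asymp\nu_0\asymp\kappa^{(d-1)/2}$. The Langevin kernel is the case $L(s)=e^{-s}$. For general kernels, neither condition can be omitted.

**Proposition 3.1.** (a) *Under* (i)–(iv) *with $\Sigma(x)\ne0$, formula (8) holds only if* (vi) *does. Some kernels satisfy* (ii)–(iv) *and violate* (vi).

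(b) *There is an example with $d=2$, $q=1$, and $A\equiv1$ in which* (i)–(iv) *and* (vi) *hold but (7) fails.*

The proof is in the Appendix.

## 4. SPHERICAL–SPHERICAL REGRESSION

Now let $Y\in\mathbb S^{q-1}$. Put $\varphi(y):=y/\|y\|$, with $\varphi(0)$ an arbitrary unit vector. The conditional mean direction $\mu:=\varphi(m(x))$ is estimated by $\hat\mu:=\varphi(\hat m(x))$. We pass from $\hat m(x)$ to $\hat\mu$ by the delta method, as is usual in extrinsic regression (Lin et al. 2017). The Jacobian of $\varphi$ at $m(x)$ is $J:=(I_q-\mu\mu')/\|m(x)\|$.

**Theorem 4.1.** *If $\|Y\|=1$, $m(x)\neq0$, and* (4) *and* (i)–(vi) *hold, then*
$$
E[\hat\mu\mid\mathcal X]-\mu=J\tau+\frac{v}{2f(x)}\sum_{j,k}\Sigma_{jk}(x)\,\partial_j\partial_k\varphi(m(x))+o_p(b_2+v),
$$
$$
\operatorname{var}[\hat\mu\mid\mathcal X]=\frac{v}{f(x)}J\Sigma(x)J+o_p(v).
$$
*In particular, the leading terms are the same for all weights $A$ satisfying* (4) *and* (i).

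The proof is in the Appendix.

*Remark 4.1.* DPT take $m$ itself to have unit length, which together with $\|Y\|=1$ forces $\varepsilon=0$. Even then $J$ cannot be omitted. If $Y=X$, the estimate $\hat\mu$ is a unit vector determined by the design, whereas $m(x)+\tau=(1-b_2/2)x$ is not within $o(b_2)$ of the sphere.

## APPENDIX

By (ii) and the Cauchy–Schwarz inequality, $b_3\le(b_2b_4)^{1/2}=o(h^2)$. The letter $C$ denotes constants depending only on $d$.

**Lemma A.1.** *Assume* (ii) *and* (iii), *and put $\Lambda:=K\|z\|^2$. Let $\gamma\ge0$ be a fixed integrable function with $\gamma^*:=\limsup_{u\to x}\gamma(u)<\infty$. Then*
$$
\limsup_{n\to\infty}\int\Big(\Lambda+\frac{\Lambda^2}{\nu_0}\Big)\gamma\le C\gamma^*,\qquad \int K\theta^3\gamma=O(b_3).
$$

*Proof.* The integral of $\theta^j$ over the cap $\{\theta\le t\}$ is at least $t^{d-1+j}/C$ for $0<t\le\pi$ and $j=2,3$. Since $K$ is nonincreasing, it follows that
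$$
K\,\theta^{d-1+j}\le Cb_j,\qquad j=2,3. \tag{A.1}
$$
By Markov's inequality the cap $\{\theta^2\le2b_2\}$ has kernel mass at least $1/2$. Its area is at most $Ch^{d-1}$, so the Cauchy–Schwarz inequality gives $h^{1-d}\le C\nu_0$.

Where $\theta\le h$, we have $\Lambda\le2K$. Where $\theta>h$, (A.1) with $j=2$ gives $\Lambda\le2K\theta^2/h^2\le Ch^{1-d}\le C\nu_0$. Thus $\Lambda^2\le4K^2+C\nu_0\Lambda$ everywhere. Since $\int\Lambda=d$ by (1), we obtain $\int(\Lambda+\Lambda^2/\nu_0)\le C$.

Outside a fixed cap $\{\theta<t\}$, (A.1) with $j=3$ gives $K=O(b_3)=o(h^2)$ uniformly. Hence $\Lambda+\Lambda^2/\nu_0\to0$ uniformly there. Both claims follow by splitting the integrals at a small $t$, and letting $t\to0$ for the first. □

Call a fixed function $g\geq0$ *admissible* if it is bounded near $x$ and $Eg(X)<\infty$. The lemma with $\gamma=fg$ and Markov's inequality give
$$
\sum_i w_i\|z_i\|^2g_i=O_p(1),\qquad \sum_i w_i^2\|z_i\|^2g_i=O_p(v),\qquad \sum_i w_i\theta_i^3g_i=O_p(b_3). \tag{A.2}
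$$
If also $g(u)\to0$ as $u\to x$, the first two bounds hold with $o_p$. In each application below, integrability follows from (4), and the behavior near $x$ follows from (i).

**Proof of Theorem 3.1.**

*Step 1: the normal equations.* Put $R(u):=A(x)^{-1}A(u)$. After multiplication by $A(x)^{-1}$, the normal equations of (3) read
$$
G(\hat B)=\sum_i w_iR_iY_iz_i',\qquad\text{where}\quad G(B):=\sum_i w_iR_iBz_iz_i'.
$$
Each coefficient of the linear map $G$ is a sum of independent terms. By the lemma, its variance is at most $\{nf(x)^2\}^{-1}\int\Lambda^2\|R\|^2f=O(v)$. So $G-EG=O_p(\sqrt v)$.

Let $F:=fR/f(x)-I_q$, which is $O(\theta)$ near $x$. By (1), $EG(B)-B=\int KFBzz'$. Using $z'x=1$, $\theta\le h\|z\|$, and the lemma, we get, uniformly over $\|B\|\le1$,
$$
\|EG(B)-B\|\le\int\Lambda\|F\|=o(1),\qquad \|\{EG(B)-B\}x\|\le h\int\Lambda\frac{\|F\|}{\theta}=O(h).
$$
Thus $G$ converges in probability to the identity. The case $q=1$, $R\equiv1$ says that
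$$
\sum_i w_iz_iz_i'\xrightarrow{p}I_d. \tag{A.3}
$$
From now on we work on the event that $G$ is within $1/2$ of the identity in operator norm. This event depends only on $\mathcal X$, and its probability tends to one. On it, $\hat B$ is unique and $\|G^{-1}(W)\|\le2\|W\|$ for all $W\in\mathbb R^{q\times d}$. The bounds above also give $\|\{G(B)-B\}x\|\le O_p(h+\sqrt v)\|B\|$ uniformly in $B$. Taking $B=G^{-1}(W)$, we find that for all $W$
$$
\|G^{-1}(W)x-Wx\|\le\delta_n\|W\|,\qquad \delta_n=O_p(h+\sqrt v), \tag{A.4}
$$
where $\delta_n$ depends only on $\mathcal X$.

Let $B_0:=m(x)x'+hD$, so that $B_0x=m(x)$ and $Y_i=B_0z_i+r_i+\varepsilon_i$. With $e_i:=R_i\varepsilon_i$, the normal equations become
$$
G(\hat B-B_0)=U+V,\qquad U:=\sum_i w_iR_ir_iz_i',\qquad V:=\sum_i w_ie_iz_i'.
$$
Hence the conditional bias is $G^{-1}(U)x$, and the centered estimator is $S:=G^{-1}(V)x$.

*Step 2: bias.* Since $R(u)\to I_q$ as $u\to x$, the function $Rr$ has the same expansion (2) as $r$. Also $\theta\xi=hPz$. The $o_p$ form of the first bound in (A.2), followed by (A.3), gives
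$$
(Ux)_\ell=\frac{h^2}{2}\sum_i w_i\,z_i'PH_\ell Pz_i+o_p(h^2)=\frac{h^2}{2}\operatorname{tr}(PH_\ell P)+o_p(h^2)=\tau_\ell+o_p(b_2).
$$
Next, (A.2) with $g=\|Rr\|/\theta^2$ gives
$$
\|U\|\le\sum_i w_i\big(\theta_i^2+\theta_i^3/h\big)g_i=O_p(h^2+b_3/h).
$$
Since $b_3=o(h^2)$, we have $\delta_n\|U\|=o_p(h^2)+O_p(b_3\sqrt v/h)$. By (A.4) this proves (5), and (7) follows under (v).

*Step 3: variance.* The conditional covariance of $e_i$ is $\Gamma_i$, where $\Gamma:=R\Sigma R'$ tends to $\Sigma(x)$ at $x$. By (A.2),
$$
E[\|V\|^2\mid\mathcal X]=\sum_i w_i^2\|z_i\|^2\operatorname{tr}\Gamma_i=O_p(v).
$$
Therefore (A.4) yields
$$
E\Big[\big\|S-\sum_i w_ie_i\big\|^2\Bigm|\mathcal X\Big]=o_p(v). \tag{A.5}
$$
The sum $\sum_i w_ie_i$ has conditional covariance $\sum_i w_i^2\Gamma_i=O_p(v)$. This equals $\Sigma(x)\sum_i w_i^2+o_p(v)$, by (A.2) with $g=\|\Gamma-\Sigma(x)\|$. Now (A.5) and the Cauchy–Schwarz inequality give (6).

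Put $T_i:=w_i^2/v=K_i^2/\{n\nu_0f(x)^2\}$. By the lemma, $\int K^2|f-f(x)|=o(\nu_0)$. Hence $nET_1\to1/f(x)$, and (vi) is equivalent to
$$
nE[T_11\{T_1>\eta\}]\to0\quad\text{for every }\eta>0. \tag{A.6}
$$
Under (A.6), the sum of those $T_i$ that exceed $\eta$ has mean tending to zero. The sum of the others has mean tending to $1/f(x)$ and variance at most $\eta\,nET_1$. As $\eta$ is arbitrary, $\sum_iT_i\to1/f(x)$ in probability. This turns (6) into (8).

*Step 4: normality.* By (A.5), it suffices to consider $v^{-1/2}\sum_i w_ie_i=\sum_iT_i^{1/2}e_i$. For each $n$ the summands are independent, identically distributed, and centered. By the lemma, their total covariance $nE[T_1\Gamma_1]$ tends to $\Sigma(x)/f(x)$. Lindeberg's theorem then gives (10), provided that the left side below tends to zero for every $\eta>0$. With $g_M(u):=E[\|e_1\|^21\{\|e_1\|>M\}\mid X_1=u]$,
$$
nE\big[T_1\|e_1\|^21\{T_1\|e_1\|^2>\eta\}\big]\le M^2\,nE\big[T_11\{T_1>\eta/M^2\}\big]+nE[T_1g_M(X_1)].
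$$
The first term tends to zero by (A.6). By the lemma, the upper limit of the second is at most $Cg_M^*/f(x)$. This tends to zero as $M\to\infty$, by (9) and the boundedness of $R$ near $x$.

Finally, if $b_2^2=O(v)$, both remainders in (5) are $o_p(\sqrt v)$, which permits the change of centering. □

**Proof of Proposition 3.1.** (a) We use the classical criterion for relative stability of nonnegative sums (Gnedenko and Kolmogorov 1954), whose proof is short here. Put $\rho:=1/f(x)$. By (6) and (8), $\sum_iT_i\to\rho$ in probability. Hence $\{E\exp(-T_1)\}^n\to\exp(-\rho)$, that is, $nE[1-\exp(-T_1)]\to\rho$. Since also $nET_1\to\rho$,
$$
nE[T_1-1+\exp(-T_1)]\to0.
$$
The function $t-1+\exp(-t)$ is nonnegative, and on $t>\eta$ it is at least a positive multiple of $t$. So (A.6) holds, and with it (vi).

For the examples, take $d=2$ and $\kappa=n$. Let $t\in(-\pi,\pi]$ be the signed angle from $x$, and let $p_a$ be the uniform density on $|t|\le a$. Consider
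$$
K=(1-\lambda)p_a+\lambda p_c,\qquad a=n^{-1/5},\quad c=n^{-2},\quad\lambda=n^{-9/10}.
$$
Then $b_2\le a^2$, $b_4\le a^2b_2$, and $\nu_0\sim n^{1/5}$, so (ii)–(iv) hold. The arc $|t|\le c$ contributes asymptotically half of $\nu_0$, and on it $K^2\ge n^{11/5}/4\gg n\nu_0$. Thus (vi) fails.

(b) Let $X$ be uniform, let $m=\sin t$, and let the errors be standard normal and independent of $X$. Then $\tau=0$ and $r=\sin t-t$. Take
$$
K=(1-\lambda)p_a+\lambda p_\pi,\qquad a=n^{-2/3},\quad\lambda=a^{5/2}.
$$
Here $b_2\asymp a^2$, $b_3\asymp b_4\asymp a^{5/2}$, and $\sup K\asymp\nu_0\asymp1/a$, so (i)–(iv) and (vi) hold. Writing $\langle g\rangle:=\sum_i w_ig(t_i)$, the conditional bias is
$$
\frac{\langle t^2\rangle\langle r\rangle-\langle t\rangle\langle t\,r\rangle}{\langle1\rangle\langle t^2\rangle-\langle t\rangle^2}.
$$
By (A.3), both $\langle t^2\rangle$ and the denominator equal $b_2\{1+o_p(1)\}$. By (A.2), $\langle r\rangle=O_p(b_3)=o_p(b_2)$.

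Since $t\,r\le0$ and $w_i\ge\lambda/n$, the law of large numbers shows that $|\langle t\,r\rangle|$ exceeds a fixed positive multiple of $\lambda$ with probability tending to one. The sum $\langle t\rangle$ has independent centered terms bounded by $O(1/n)$, and its variance is asymptotic to $\pi a/(3n)=\pi a^{5/2}/3$. So $a^{-5/4}\langle t\rangle$ has a nondegenerate normal limit. Because $a^{5/4}\lambda/b_2^2\asymp a^{-1/4}$, the absolute bias divided by $b_2$ diverges in probability. □

**Proof of Theorem 4.1.** Given $\mathcal X$, the vector $S$ is the sum of the independent centered vectors $G^{-1}(w_ie_iz_i')x$. Since $\|\varepsilon_i\|\le2$, their norms are at most $a_i:=4w_i\|R_i\|\|z_i\|$. Expanding the fourth power and using (A.2) gives
$$
E[\|S\|^4\mid\mathcal X]\le3\Big(\sum_ia_i^2\Big)^2=O_p(v^2).
$$
Write $\hat\mu=\varphi(y_n+S)$, where $y_n:=E[\hat m(x)\mid\mathcal X]=m(x)+\tau+o_p(b_2)$. The map $\varphi$ is bounded, and it is smooth near $m(x)$. So for $k=1,2$, its Taylor polynomial of degree $k$ at $y$ approximates $\varphi(y+s)$ with error $O(\|s\|^{k+1})$, uniformly over $y$ near $m(x)$ and all $s\in\mathbb R^q$.

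Taking $k=2$ gives
$$
E[\hat\mu\mid\mathcal X]=\varphi(y_n)+\tfrac12\sum_{j,l}\operatorname{var}[S\mid\mathcal X]_{jl}\,\partial_j\partial_l\varphi(y_n)+O_p(v^{3/2}).
$$
The bias formula follows from (8) and $\varphi(y_n)=\mu+J\tau+o_p(b_2)$.

Taking $k=1$ shows that $\hat\mu$ differs from $\varphi(y_n)+J_nS$ by a term with conditional second moment $O_p(v^2)$, where $J_n$ is the Jacobian of $\varphi$ at $y_n$. Since $J_n\to J$ in probability, (8) and the Cauchy–Schwarz inequality give the variance formula. □
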